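\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\kk}{\mathsf k}
\newcommand{\one}{\mathbf 1}

\title{Scenario uncertainty and the pace of energy transition: a ranked mean-field game of stopping under arbitrary public information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

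\begin{abstract}
We determine all the ways in which public information about a transition scenario can affect irreversible entry and exit, in a class of continuous time mean-field games of stopping. The producers have fixed ranks, and their rewards are time-homogeneous with a strictly concave supermodular potential. The carbon price is reviewed once, at an exponential date, and becomes high or low. The scenario is the probability of the high price, and the producers learn about it through an arbitrary filtration. Before the review, the equilibrium is a fixed function of one nondecreasing process, the implied scenario. We prove that a joint law of the scenario and this process arises from some filtration if and only if it satisfies a single conditional expectation identity. Every such law can be produced by two messages: a roadmap at time zero, and its abandonment. We deduce the best constants in a two-sided bound on the mean implied scenario at each date. For a regulator with commitment and a monotone objective, we find exactly when immediate full disclosure is optimal and, with two scenarios, we solve the disclosure problem with a target date. The theory applies to a merit order electricity market whose demand is not too sensitive to the carbon price.
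\end{abstract}

\noindent\textbf{Key words}: energy transition, scenario uncertainty, mean-field games, optimal stopping, information design, maximal inequalities\\[3pt]
\textbf{MSC Classification}: 91A16, 91A55, 60G40, 91A27\\[3pt]
\textbf{JEL Classification}: C73, D83, Q42

\section{Introduction}

Power plants are built and closed on the basis of beliefs about climate policies that have not yet been decided. These beliefs move with elections and official statements, while the decisions they trigger cannot be undone. Two markets with the same scenarios and the same prior may therefore decarbonize at different speeds only because they learn differently. Dumitrescu, Leutscher and Tankov \cite{DLT} study this effect numerically in a mean-field game (MFG) of entry and exit, comparing two stochastic models of the carbon price with perfect foresight. Their work raises three questions that a comparison of particular models cannot settle. Which transition paths can scenario uncertainty produce? How large can the delay or the advance be? Should a government that wants a fast transition say everything it knows?

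We answer these questions for a class of games in which the public information is an arbitrary filtration. In return, we simplify the market of \cite{DLT}. Producers have fixed ranks, the data are time-homogeneous, and the game has a strictly concave supermodular potential. The carbon price is reviewed once, at an exponential date, and the scenario $S$ is the probability that it is then set high rather than low. Our theorems do not cover the idiosyncratic dynamics, seasonality and repeated price adjustments of \cite{DLT}. Here uncertainty acts through the risk that the review weakens the current policy.

Before the review, the equilibrium fleet at time $t$ is the one that would prevail if the scenario were known to equal a number $L_t$, which we call the \emph{implied scenario}. The process $L$ is nondecreasing. It depends on the market only through the rate $\rho$, the sum of the discount rate and the intensity of the review. Our main result, Theorem \ref{main}, states that a joint law of $S$ and a nondecreasing path $L$ arises from some filtration if and only if
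\[
\E\big[S\,\big|\,(L_{t\wedge\zeta})_{t\ge0}\big]=L_\zeta ,
\]
where $\zeta$ is an independent exponential time of rate $\rho$. Moreover, every such law can be reproduced with two messages. At time zero a possibly random \emph{roadmap} is announced, and the market follows it until it is told to stop.

This description has three consequences.
\begin{enumerate}[(1)]
\item If $\sigma$ is the standard deviation of $S$, then for every filtration
\[
-\frac{e^{-\rho t}}{2\sqrt{1-e^{-\rho t}}}\,\sigma\le\E[L_t]-\E[S]\le\sqrt{a(\rho t)}\,\sigma ,
\]
for an explicit function $a$ increasing from $0$ to $1$. Both constants are optimal at every date (Theorem \ref{bounds}). The possible delay fades exponentially, while the possible advance grows.
\item For a regulator with commitment and a monotone discounted objective, immediate full disclosure is optimal if and only if one inequality holds for each pair of scenarios (Theorem \ref{transparency}). In the linear market of Section \ref{illustration}, it fails for every nondegenerate prior as soon as the regulator is more patient than the producers.
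\item With two scenarios and a monotone objective at a target date, we give the value of the disclosure problem and the roadmaps that achieve it (Theorem \ref{target}). When the objective is the mean implied scenario, it is optimal to reveal the low scenario at a constant hazard rate.
\end{enumerate}

\paragraph{Literature review}
The linear programming approach to MFGs of stopping was introduced in \cite{BDT}, applied to electricity markets in \cite{ADT}, and extended to a finite common noise in \cite{DLT}. Other existence results with common noise are given in \cite{CDL,HTZ,FP}, and \cite{FP} also compares equilibria for ordered rewards. A regulator acting through subsidies is studied in \cite{Sub}. In these papers the information of the agents is fixed.

Real options theory identifies two opposite effects of uncertainty. The prospect of bad news makes firms wait \cite{Bernanke,DP}, while capital installed in good times remains in bad times \cite{AE}. Theorem \ref{bounds} gives the exact range of their net effect. The reduction to one increasing process is an instance of known ideas: the myopia principle of \cite{Leahy,BK}, the representation theorem of \cite{BEK}, and conditional expectation given a $\sigma$-lattice \cite{Brunk}. Our contribution begins when the filtration is allowed to vary.

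Myopic producers would follow the running maximum of their belief. For that process, the possible joint laws with the terminal value were found by Rogers \cite{Rogers}, and the sharp variance bound, with constant $1$, by Dubins and Schwarz \cite{DS}. Theorems \ref{main} and \ref{bounds} are counterparts for agents who anticipate future information. Our extremal beliefs are martingales of the type introduced by Dubins and Gilat \cite{DG}, whose speed now matters.

In information design, we use the concavification argument of \cite{KG}. Dynamic persuasion of a single agent who stops is studied in \cite{ES,OSZ,KSZ}, and obedience constraints for general multistage games in \cite{MR}. Here a continuum of agents hears the same messages, so that news meant for late movers makes early movers wait. For equal discount rates, Theorem \ref{transparency} reduces to the pairwise criterion for full disclosure known in static persuasion \cite{KCW}. We are not aware of an earlier explicit description of the outcomes of a stopping MFG over all public information structures.

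Section \ref{abstract} defines the game, characterizes its outcomes and proves the sharp bounds. Section \ref{application} treats the electricity market and the regulator's problem. Section \ref{illustration} gives two illustrations. The Appendix contains an elementary inequality.

\paragraph{Notation.}
Filtrations are right-continuous and complete, and vectors are ordered componentwise. We denote by $\D$ the set of nondecreasing right-continuous paths $\ell:\mathbb R_+\to[0,1]$. With the distance of $L^2(\rho e^{-\rho t}dt)$, it is compact by Helly's theorem. We write $\ell_\infty$ for the limit of $\ell$, and $\ell^t:=\ell_{\cdot\wedge t}=\ell\wedge\ell_t$ for the stopped path. Note that $\ell^t$ does not in general determine $t$. The variable $\zeta$ is always exponential with rate $\rho$ and independent of all other variables. For bounded processes we set $\langle X,Y\rangle:=\E[X_\zeta Y_\zeta]$, with associated norm $\|\cdot\|$. A random variable is identified with a constant process.

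\section{Ranked MFGs of stopping under arbitrary public information}\label{abstract}

\subsection{Probabilistic set-up}

Let $(\Omega,\mathcal F,\Pp)$ carry a random variable $S$ with values in $[0,1]$, the \emph{scenario}, and a filtration $\mathbb F$, the \emph{information structure}. The law $\Pi_0$ of $S$ is the prior. No relation between $S$ and $\mathbb F$ is imposed.

\paragraph{Common noise.}
The review date $\vartheta$ is exponential with rate $\nu>0$, and $\xi$ is uniform on $[0,1]$. We assume that $\vartheta$, $\xi$ and $\sigma(S)\vee\mathcal F_\infty$ are independent. The policy regime is $Z_t=*$ for $t<\vartheta$ and $Z_t=\one_{\xi\le S}$ for $t\ge\vartheta$. The agents observe the filtration $\mathbb G$ generated by $\mathbb F$ and $Z$. They discount at the rate $\rho_0>0$, and we set $\rho:=\rho_0+\nu$.

\paragraph{Agents.}
There are $N$ populations. In each of them, ranks $x$ are uniformly distributed on $[0,1]$. The vector $K\in[0,1]^N$ records the fraction of each population that has stopped. In regime $z$, an agent of population $i$ and rank $x$ who has stopped gains $f^i_z(x,K)$ per unit of time, relative to not having stopped.

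\begin{assumption}\label{A}\leavevmode
\begin{enumerate}[(1)]
\item Each $f^i_z$ is continuous, and strictly decreasing in $x$.
\item For each $z\in\{*,0,1\}$ there is a strictly concave supermodular function $F_z\in C^1([0,1]^N)$ such that $\partial_iF_z(K)=f_z^i(K^i,K)$ for all $i$.
\item The function $F_1-F_0$ is nondecreasing.
\end{enumerate}
\end{assumption}

By (1), the total gain of a population increases when the agents who have stopped are replaced by the same mass of agents with the lowest ranks. The occupation measure of a best response is thus described by its mass alone. Let $\mathcal R$ be the set of nondecreasing right-continuous $\mathbb G$-adapted processes with values in $[0,1]^N$. The linear programming equilibrium of \cite{BDT,DLT} takes the following form.

\begin{definition}
A process $K\in\mathcal R$ is an \emph{equilibrium} if it maximizes, over $K'\in\mathcal R$,
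\[
\sum_{i=1}^N\E\int_0^\infty e^{-\rho_0t}\int_0^{K_t'^{\,i}}f^i_{Z_t}(x,K_t)\,dx\,dt .
\]
\end{definition}

\subsection{The implied scenario}

The $\mathbb F$-adapted processes with paths in $\D$ form a closed convex set for the norm $\|\cdot\|$.

\begin{definition}
The \emph{implied scenario} $L$ is the projection of $S$ on this set. A law on $[0,1]\times\D$ is an \emph{outcome} if it is the law of $(S,L)$ for some probability space, scenario and information structure.
\end{definition}

Without information, $L\equiv\E[S]$. Under immediate full disclosure, $L\equiv S$.

\begin{lemma}\label{proj}
An $\mathbb F$-adapted process $L$ with paths in $\D$ is the implied scenario if and only if
\begin{equation}\label{foc}
\langle S-L,H\rangle\le0\qquad\text{and}\qquad\langle S-L,\varphi(L)\rangle=0
\end{equation}
for every bounded nondecreasing $\mathbb F$-adapted process $H$ and every bounded Borel function $\varphi$.
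\end{lemma}

\begin{proof}
Truncation to $[0,1]$ reduces the distance to $S$. Hence the implied scenario is closest to $S$ among all bounded nondecreasing adapted processes. The perturbations $L+\varepsilon H$ give the inequality. The perturbations $L\pm\varepsilon\varphi(L)$ give the equality for Lipschitz $\varphi$, and a monotone class argument extends it. Conversely, \eqref{foc} yields $\langle S-L,H-L\rangle\le0$, which characterizes the projection.
\end{proof}

We use the following fact from \cite[Sections 2.7 and 2.8]{Topkis}. If $\Phi(u,v)$ is continuous and supermodular on a compact sublattice of a Euclidean space, then its maximum over $v$ is supermodular in $u$, and the maximizer, if unique, is nondecreasing in $u$. For $z\in\{0,1\}$ and $l\in[0,1]$, define
\[
V_z(K):=\max_{K'\ge K}F_z(K'),\qquad F(l,K):=\rho_0F_*(K)+\nu\big(lV_1(K)+(1-l)V_0(K)\big).
\]
The function $V_z(K)$ is continuous and concave in $K$, and supermodular in $(z,K)$. In particular, $V_1-V_0$ is nondecreasing. Thus $F$ is supermodular in $(l,K)$ and strictly concave in $K$. Let $\kk(l)$ be the maximizer of $F(l,\cdot)$, and $\kk_z(l)$ the maximizer of $F_z$ over $\{K\ge\kk(l)\}$. The functions $\kk,\kk_0,\kk_1$ are nondecreasing, and they are continuous by the maximum theorem.

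\begin{proposition}\label{equilibrium}
Under Assumption \ref{A}, each information structure admits a unique equilibrium. It is given by $K_t=\kk(L_t)$ for $t<\vartheta$ and $K_t=\kk_{Z_t}(L_\vartheta)$ for $t\ge\vartheta$.
\end{proposition}

\begin{proof}
The criterion defining an equilibrium $K$ is concave in $K'$. Its directional derivatives at $K'=K$ are those of the concave functional $\Gamma(K):=\E\int_0^\infty e^{-\rho_0t}F_{Z_t}(K_t)dt$. The equilibria are therefore the maximizers of $\Gamma$.

Let $K\in\mathcal R$. On $\{t<\vartheta\}$, the variable $K_t$ coincides with an $\mathcal F_t$-measurable variable $\bar K_t$. Since $\vartheta$ is unbounded and independent of $\mathcal F_\infty$, the process $\bar K$ can be taken nondecreasing and right-continuous. After the review, $F_{Z_t}(K_t)\le V_{Z_t}(\bar K_{\vartheta-})$, and $\bar K_{\vartheta-}=\bar K_\vartheta$ a.s. Integrating over $\vartheta$ and $\xi$, and using \eqref{foc}, we get
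\begin{align*}
\rho\rho_0\,\Gamma(K)\le\E[F(S,\bar K_\zeta)]
&=\E[F(L_\zeta,\bar K_\zeta)]+\nu\big\langle S-L,(V_1-V_0)(\bar K)\big\rangle\\
&\le\E[F(L_\zeta,\kk(L_\zeta))].
\end{align*}
The process in the statement gives equality throughout, by the second part of \eqref{foc}. Uniqueness follows from strict concavity.
\end{proof}

\begin{remark}
Suppose that $F_0-F_*$ is nondecreasing, so that the review can only strengthen the policy. Then the maximizer of $F_*$ also maximizes $V_0$ and $V_1$, and $\kk$ is constant. This is the bad news principle of \cite{Bernanke}. Section \ref{illustration} gives a market in which $\kk$ is strictly increasing.
\end{remark}

\subsection{Characterization of the outcomes}

By Proposition \ref{equilibrium}, the possible effects of information are described by the set of outcomes.

\begin{theorem}\label{main}
For a random element $(S,L)$ of $[0,1]\times\D$, the following are equivalent.
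\begin{enumerate}[(1)]
\item The law of $(S,L)$ is an outcome.
\item The pair is \emph{calibrated}, that is, $\E[S\,|\,L^\zeta]=L_\zeta$.
\item On an extension of the probability space there is a random element $R$ of $\D$ such that
\[
L=R\wedge L_\infty\qquad\text{and}\qquad\E[S\,|\,R,L_\zeta]=L_\zeta .
\]
\end{enumerate}
In case (3), $L$ is the implied scenario of the filtration generated by $L$ and by the knowledge of the whole path $R$ at time zero.
\end{theorem}

We call $R$ a \emph{roadmap}. In the filtration of (3), at most one message follows the announcement of $R$. It is sent when $R$ first exceeds $L_\infty$, and it reports this level. Condition (2) is linear in the law, so mixtures of outcomes are outcomes.

The proof uses three lemmas. The first one recovers the path from the stopped path.

\begin{lemma}\label{inversion}
Let $(S,L)$ be a random element of $[0,1]\times\D$.
\begin{enumerate}[(1)]
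\item The law of $L^\zeta$ determines the law of $L$.
\item If $\E[S\,|\,R,L^\zeta]=L_\zeta$ for some random element $R$, then $L$ is the implied scenario of the filtration generated by $(R,L^t)_{t\ge0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $T\ge0$ and a bounded Borel function $H$ on $\D$ with $H(\ell)=H(\ell^T)$. Define
\[
\tilde H(\ell):=e^{\rho T}H(\ell)-\int_0^T\rho e^{\rho u}H(\ell^u)du,\qquad
\bar\ell_t:=\int_t^\infty\rho e^{-\rho(u-t)}\ell_u\,du\ \ge\ \ell_t .
\]
We claim that for every real $s$,
\begin{equation}\label{ibp}
\int_0^\infty\rho e^{-\rho t}\tilde H(\ell^t)(s-\ell_t)dt=H(\ell)(s-\bar\ell_T)+\int_0^T\rho H(\ell^t)(\bar\ell_t-\ell_t)dt .
\end{equation}
Put $I_t:=\int_0^t\rho e^{\rho u}H(\ell^u)du$ and $J_t:=e^{-\rho t}(s-\bar\ell_t)$, so that $J'_t=-\rho e^{-\rho t}(s-\ell_t)$. We have $\tilde H(\ell^t)=e^{\rho t}H(\ell^t)-I_t$ for $t\le T$, and $\tilde H(\ell^t)$ is constant for $t\ge T$. The interval $[T,\infty)$ thus contributes $(e^{\rho T}H(\ell)-I_T)J_T$ to the left side. By integration by parts, $[0,T]$ contributes
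\[
\int_0^T\rho H(\ell^t)(s-\ell_t)dt+I_TJ_T-\int_0^T\rho H(\ell^t)(s-\bar\ell_t)dt .
\]
Adding the two proves \eqref{ibp}. The coefficient of $s$ gives $\E[\tilde H(L^\zeta)]=\E[H(L)]$, hence (1).

For (2), take $H\ge0$ and let it depend on $R$ as well. At $(s,\ell)=(S,L)$, the left side of \eqref{ibp} has mean zero, and the last term is nonnegative. Therefore
\[
\big\langle S-L,\,H(R,L^T)\one_{[T,\infty)}\big\rangle=e^{-\rho T}\,\E\big[H(R,L^T)(S-\bar L_T)\big]\le0 .
\]
Up to a constant, any bounded nondecreasing adapted process is a limit in norm of finite sums of such processes: discretize time and delay the process by one step. Since $\E[S\,|\,L_\zeta]=L_\zeta$, both conditions in \eqref{foc} hold.
\end{proof}

We say that $L$ is \emph{simple} if it takes finitely many values in $\D$, each a step function with finitely many jumps. The \emph{nodes} of a simple process are the finitely many paths $v=\ell^t$ with $t\ge0$ and $\Pp(L=\ell)>0$. A node $v$ reaches its final level $k(v)$ at a time $t(v)$. Its \emph{children} are the nodes obtained from it by one further jump. On the event $A_v:=\{L^{t(v)}=v\}$, let $\Delta_v\in(0,\infty]$ be the time that $L$ spends at the level $k(v)$. Calibration then reads
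\begin{equation}\label{node}
\E\big[(1-e^{-\rho\Delta_v})(S-k(v))\one_{A_v}\big]=0\qquad\text{for every node }v.
\end{equation}

\begin{lemma}\label{approx}
If $L$ is an implied scenario, there are simple processes $L^{(n)}$ such that $(S,L^{(n)})$ is calibrated and $\|L^{(n)}-L\|\to0$.
\end{lemma}

\begin{proof}
Sample $L$ at the dates $j2^{-n}\le n$ and round it down to a multiple of $2^{-n}$. This gives step processes $Y^{(n)}$ converging to $L$ in norm. Let $L^{(n)}$ be the implied scenario of the filtration generated by $Y^{(n)}$, which is contained in $\mathbb F$. By the projection property,
\[
\|S-L\|^2+\|L-L^{(n)}\|^2\le\|S-L^{(n)}\|^2\le\|S-Y^{(n)}\|^2\longrightarrow\|S-L\|^2 .
\]
Average $L^{(n)}$ with the weight $e^{-\rho t}$ over each interval of the grid, including $[n,\infty)$. The result is adapted, nondecreasing and no farther from $S$, so it equals $L^{(n)}$. The filtration being finite, $L^{(n)}$ is simple. For a node $v$, let $H_t$ be the indicator that $L^{(n)}$ stopped at $t$ equals $v$. For small $\varepsilon$, both processes $L^{(n)}\pm\varepsilon H$ are adapted and nondecreasing. Hence $\langle S-L^{(n)},H\rangle=0$, which is \eqref{node}.
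\end{proof}

The third lemma moves every branching of the path to time zero. It does so by sharing out the paths that stop at a node among those that continue.

\begin{lemma}\label{split}
Let $L$ be simple and $(S,L)$ calibrated. Then $\Pp$ is a finite convex combination of probabilities $\Q_j$, each associated with a step function $R_j\in\D$, such that under $\Q_j$:
\[
L=R_j\wedge L_\infty,\qquad\text{the support of $L_\infty$ is the range of $R_j$},\qquad\E^{\Q_j}[S\,|\,L_\zeta]=L_\zeta .
\]
\end{lemma}

\begin{proof}
We prove the following claim by induction, starting from the nodes without children. The restriction of $\Pp$ to $A_v$ is a finite sum of nonzero measures $\Q_j$, each associated with a node $R_j$ extending $v$, such that:
\begin{enumerate}[(a)]
\item under $\Q_j$ we have $L=R_j\wedge L_\infty$, and $L_\infty$ charges exactly the levels of $R_j$ that are at least $k(v)$;
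\item for every $k\ge k(v)$, we have $\int\!\int_0^\infty e^{-\rho t}(S-k)\one_{L_t=k}\,dt\,d\Q_j=0$.
\end{enumerate}
If $v$ has no child, one measure with $R_j=v$ suffices, by \eqref{node}.

Otherwise, list all the measures $\Q'_j$ obtained for the children of $v$, and let $v_j$ be the child to which $\Q'_j$ belongs. Summing (b) over the levels gives $\int\!\int_{t(v_j)}^\infty e^{-\rho t}(S-L_t)dt\,d\Q'_j=0$. Since $L_t>k(v)$ on this time interval,
\[
c_j:=\big(1-e^{-\rho(t(v_j)-t(v))}\big)\int(S-k(v))\,d\Q'_j>0 .
\]
The event $A_v$ is the disjoint union of $\{L=v\}$ and the events of the children. With $c:=\sum_jc_j$, equation \eqref{node} therefore becomes $\E[(S-k(v))\one_{L=v}]=-c$. In particular, $\Pp(L=v)>0$. Set
\[
\Q_j:=\Q'_j+\frac{c_j}{c}\,\Pp\big(\cdot\cap\{L=v\}\big),
\]
and keep $R_j$. These measures add up to the restriction of $\Pp$ to $A_v$. Property (a) holds because $v=R_j\wedge k(v)$. The integral in (b) is unchanged for $k>k(v)$, and is proportional to $c_j-c_j=0$ for $k=k(v)$. This proves the claim. We conclude by summing over the constant nodes and normalizing.
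\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Under (3) we have $L^\zeta=R\wedge L_\zeta$, and $L_\zeta$ is the final level of $L^\zeta$. The pairs $(R,L_\zeta)$ and $(R,L^\zeta)$ thus generate the same $\sigma$-algebra. This gives (2) and, by Lemma \ref{inversion}, the last assertion. The same lemma with a constant $R$ shows that (2) implies (1).

Assume (1), and apply Lemma \ref{split} to the processes of Lemma \ref{approx}. Drawing the index $j$ at random, we obtain triples $(S,R^{(n)},M^{(n)})$ in the compact space $[0,1]\times\D\times[0,1]$, with $R^{(n)}\wedge M^{(n)}=L^{(n)}$. Each of them satisfies
\begin{equation}\label{closed}
\E\int_0^\infty\rho e^{-\rho t}(S-R_t\wedge M)\,h(R,R_t\wedge M)\,dt=0\qquad\text{for all }h\in C(\D\times[0,1]).
\end{equation}
Let $(S,R,M)$ be a limit in law along a subsequence. The path $R\wedge M$ and the integral in \eqref{closed} are continuous functions of the triple. Hence \eqref{closed} holds in the limit, and $(S,R\wedge M)$ has the law of $(S,L)$. On an extension of the original space, sample $(R,M)$ from its conditional law given this pair. Then $L=R\wedge M=R\wedge L_\infty$, and \eqref{closed} gives (3).
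\end{proof}

\subsection{Sharp bounds on the pace of the transition}

For $u\ge0$, define $b(u)\in[\frac12,1)$ and $a(u)$ by
\begin{equation}\label{defa}
u=\frac{2}{1-b(u)}-4+3\log\big(2-2b(u)\big),\qquad a(u):=b(u)^2\big(2b(u)-1\big).
\end{equation}
We have $b'=(1-b)^2/(3b-1)$, and $a$ increases from $0$ to $1$.

\begin{theorem}\label{bounds}
Let $\sigma$ be the standard deviation of $S$. For every information structure and every $T>0$,
\[
-\frac{e^{-\rho T}}{2\sqrt{1-e^{-\rho T}}}\,\sigma\le\E[L_T]-\E[S]\le\sqrt{a(\rho T)}\,\sigma .
\]
For each $T$, both constants are the best possible over all priors and information structures.
\end{theorem}

\begin{proof}
\textit{Step 1: the lower bound.} Let $R$ be given by Theorem \ref{main}. Write $\hat\E$ and $\hat\sigma$ for the conditional mean and the conditional standard deviation of $S$ given $R$. Put $\delta:=e^{-\rho T}$ and $\tau:=\inf\{t:L_t>R_T\}\ge T$. For $t<\tau$ we have $L_t\le R_T\wedge L_\infty=L_T$, and $L_T=R_T$ if $\tau<\infty$. Testing condition (3) against $\one_{L_\zeta\le R_T}$ gives
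\[
0=\hat\E\int_0^\tau\rho e^{-\rho t}(S-L_t)dt\ge\hat\E\big[(1-e^{-\rho\tau})(S-L_T)\big].
\]
Since $R_T\ge\hat\E[L_T]$, it follows that
\begin{equation}\label{expectile}
x:=\hat\E[S-L_T]\le\delta\,\hat\E\big[(S-R_T)^+\big]\le\delta\,\hat\E\big[(S-\hat\E[L_T])^+\big].
\end{equation}
By the Cauchy--Schwarz inequality, the right side is at most $\frac\delta2\big(x+\sqrt{x^2+\hat\sigma^2}\big)$. If $x>0$, this gives $4(1-\delta)x^2\le\delta^2\hat\sigma^2$. We conclude with $\E[\hat\sigma]\le\sigma$.

\medskip\noindent
\textit{Step 2: its sharpness.} Let $S$ be Bernoulli with mean $p$, and disclose it at a time $T'>T$ with no earlier information. By \eqref{node}, the implied scenario before $T'$ is
\begin{equation}\label{wait}
\frac{p(1-e^{-\rho T'})}{1-pe^{-\rho T'}} .
\end{equation}
Take $p=1/(2-\delta)$ and let $T'\downarrow T$. Then $L_T\to\frac12$ and $\sigma=\sqrt{1-\delta}/(2-\delta)$, which gives the stated constant.

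\medskip\noindent
\textit{Step 3: the upper bound.} Consider first one of the probabilities of Lemma \ref{split}. Its roadmap takes the levels $k_0<\dots<k_n$ from the dates $0=t_0<\dots<t_n$. Set
\[
q_i:=\Pp(L_\infty\ge k_i),\qquad m_i:=\E[S\,|\,L_\infty\ge k_i],\qquad s_i:=\E[S\,|\,L_\infty=k_i].
\]
For $i<n$, set also
\[
p_i:=\frac{q_{i+1}}{q_i},\qquad\delta_i:=e^{-\rho(t_{i+1}-t_i)},\qquad w_i:=\frac{1-\delta_i}{1-p_i\delta_i},\qquad J_i:=m_{i+1}-s_i .
\]
Calibration at the level $k_i$ reads $p_i(1-\delta_i)(m_{i+1}-k_i)=(1-p_i)(k_i-s_i)$, that is, $k_i-s_i=p_iw_iJ_i$. Calibration summed over the levels $k_i,\dots,k_n$ gives $m_i\ge k_i$. Let $j$ be the last index with $t_j\le T$. Then
\[
\E[L_T-S]=\sum_{i<j}q_i(1-p_i)(k_i-s_i)+q_j(k_j-m_j)\le\sum_{i<j}q_ip_i(1-p_i)w_iJ_i .
\]
The martingale $\E[S\,|\,L_\infty\wedge k_i]$, indexed by $i$, has orthogonal increments, so
\[
\sum_{i<j}q_ip_i(1-p_i)J_i^2\le\sigma^2 .
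\]
By Lemma \ref{bellman}, for $i<j$,
\[
q_ip_i(1-p_i)w_i^2\le q_i\,a\big(\rho(T-t_i)\big)-q_{i+1}\,a\big(\rho(T-t_{i+1})\big),
\]
and these terms add up to at most $a(\rho T)$. The Cauchy--Schwarz inequality gives the bound for this probability.

The mean of the conditional standard deviations is at most $\sigma$, so the bound holds for every simple calibrated pair. By Lemma \ref{approx}, it holds for every outcome at almost every $T$. Right-continuity extends it to all $T$.

\medskip\noindent
\textit{Step 4: its sharpness.} For $t\le T$, define
\[
b_t:=b(\rho(T-t)),\qquad\lambda_t:=\rho\,\frac{1-b_t}{b_t},\qquad q_t:=e^{-\int_0^t\lambda_udu},\qquad m_t:=\int_0^t\lambda_ub_u\,du .
\]
Let $\theta$ have hazard rate $\lambda$ on $[0,T)$, and be infinite otherwise. Put $S:=m_\theta-b_\theta$ if $\theta<T$, and $S:=m_T$ if not. Since $(qm)'=-\lambda q(m-b)$, we have $\E[S\,|\,\theta>t]=m_t$, and in particular $\E[S]=0$.

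Define $\ell_t:=m_t-b_t(1-b_t)$ for $t<T$, and $\ell_t:=m_T$ for $t\ge T$. This path jumps upwards at $T$, and before $T$,
\[
\ell'_t=\rho(1-b_t)\Big(1-\frac{(2b_t-1)(1-b_t)}{3b_t-1}\Big)>0 .
\]
Let $L:=\ell^\theta$. Given $\theta\wedge\zeta=t<T$, the event $\{\theta<\zeta\}$ has probability $\lambda_t/(\lambda_t+\rho)=1-b_t$, so the mean of $S$ is $\ell_t$. On $\{\theta\wedge\zeta\ge T\}$ we have $S=L_\zeta$. The pair is therefore calibrated.

We have $L_T-S=b_\theta^2\one_{\theta<T}$ and $(qm^2)'=\lambda qb^2-\lambda q(m-b)^2$. Hence $\E[L_T-S]$ and $\sigma^2$ both equal $\int_0^T\lambda_tq_tb_t^2dt$. By the equality case of Lemma \ref{bellman}, the integrand is minus the derivative of $q_t\,a(\rho(T-t))$. Both quantities thus equal $a(\rho T)$. An increasing affine map sends this example into $[0,1]$, and Theorem \ref{main} shows that the upper bound is attained.
\end{proof}

\subsection{The case of two scenarios}\label{two}

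The implied scenario commutes with increasing affine maps. When there are two scenarios, we may thus assume that $S\in\{0,1\}$, with $\Pp(S=1)=p>0$. For $\ell\in\D$, define
\[
y_t(\ell):=\int_t^\infty\rho e^{-\rho(u-t)}\frac{du}{\ell_u}.
\]
If $y_0(\ell)<\infty$, then $y$ is nonincreasing, $1\le y_t\le1/\ell_t$, and
\begin{equation}\label{ode}
y'_t=-\rho\,(1/\ell_t-y_t)\quad\text{for a.e. }t .
\end{equation}
In that case, define a measure of total mass $y_0(\ell)$ on $\{0,1\}\times\D$ by
\[
\Lambda_\ell:=\delta_{(1,\ell)}+(y_\infty-1)\,\delta_{(0,\ell)}+\int_0^\infty\delta_{(0,\ell^t)}\,(-y'_t)\,dt .
\]
Under $\Lambda_\ell$, the roadmap $\ell$ is abandoned only in the low scenario. As long as it is not, the probability of the high scenario is $1/y_t$, the discounted harmonic mean of the rest of the roadmap.

\begin{theorem}\label{binary}
The outcomes with this prior are exactly the measures
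\begin{equation}\label{param}
p\int\Lambda_\ell\,Q(d\ell)+\Big(1-p\int y_0\,dQ\Big)\delta_{(0,0)},
\end{equation}
where $Q$ is a probability on $\D$ with $p\int y_0\,dQ\le1$.
\end{theorem}

Here $Q$ is the law of $L$ in the high scenario. It is subject to one linear constraint only, and it determines the law of $L$ in the low scenario.

\begin{proof}
Under $\Lambda_\ell$ we have $L=\ell^\theta$, where the event $\{\theta>t\}$ has mass $y_t$. The time $\theta\wedge\zeta$ has density $-(e^{-\rho t}y_t)'=\rho e^{-\rho t}/\ell_t$, of which the part $\rho e^{-\rho t}$ comes from $\{S=1\}$. Hence $\Lambda_\ell$ is calibrated, and \eqref{param} is an outcome.

Conversely, take an outcome and let $Q$ be the law of $L$ given $S=1$. Calibration gives
\[
\E[L_\zeta\,h(L^\zeta)]=p\,\E^Q[h(L^\zeta)]\qquad\text{for all Borel }h\ge0 .
\]
Thus $L_\zeta>0$ under $Q$, and $Q$ determines the law of $L^\zeta$ on $\{L_\zeta>0\}$. This event has probability $p\,\E^Q[1/L_\zeta]=p\int y_0\,dQ$, which is therefore at most $1$. On its complement, $L^\zeta$ is the zero path. By Lemma \ref{inversion}, $Q$ determines the law of $L$, and so the outcome is \eqref{param}.
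\end{proof}

\begin{corollary}
Let $\Psi$ be a bounded Borel function on $\{0,1\}\times\D$. For every outcome there is another one, with the same prior and no smaller value of $\E[\Psi(S,L)]$, in which $Q$ charges at most two paths.
\end{corollary}

\begin{proof}
The $Q$-mean of $(y_0(\ell),\int\Psi\,d\Lambda_\ell)$ is a convex combination of three values of this map, by Carath\'eodory's theorem. Keep the first coordinate fixed, and increase the second one until an edge of the triangle is reached.
\end{proof}

\section{Application to energy transition and disclosure policy}\label{application}

\subsection{Model description}

We take the merit order market of \cite{DLT} with one demand period and with time-independent characteristics. The carbon price in regime $z$ is $\chi_z$, with $\chi_0\le\chi_1$. The demand is $D+\beta\chi_z$, where $\beta\ge0$ and $D$ is net of existing renewable output.

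\paragraph{Producers.}
Population $1$ consists of conventional plants that may exit, with total capacity $I_C>0$. The plant of rank $x$ has baseline marginal cost $B(x)$ and fixed cost $\kappa_C(x)$. At the electricity price $\pi$, it earns $G(\pi-B(x)-\tilde\beta\chi_z)$ and produces $G'(\pi-B(x)-\tilde\beta\chi_z)$ per unit of capacity. Here $\tilde\beta>0$ is the emission intensity, and $G$ is convex, nondecreasing and $C^1$.

Population $2$ consists of renewable projects that may enter, with total capacity $I_R>0$. The project of rank $x$ has capacity factor $w(x)\ge0$ and annualized cost $\kappa_R(x)$. We assume that $B,w,\kappa_C,\kappa_R$ are continuous, that $B$ and $w$ are nonincreasing, that $\kappa_C$ is strictly decreasing, and that $\kappa_R$ is strictly increasing.

\paragraph{Price formation.}
The baseline supply $S^b$ is continuous, and its difference quotients are at least $c_b>0$. Define
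\[
\Phi_z(K,\pi):=I_C\int_{K^1}^1G(\pi-B(x)-\tilde\beta\chi_z)dx+\pi\Big(I_R\int_0^{K^2}w(x)dx-D-\beta\chi_z\Big)+\int_0^\pi S^b(u)du .
\]
The derivative $\partial_\pi\Phi_z$ is the excess supply, and it is strictly increasing in $\pi$. The merit order price $P_z(K)$, capped at $p_{max}$, is the unique minimizer of $\Phi_z(K,\cdot)$ on $[0,p_{max}]$. The gains from exit and from entry are
\[
f^1_z(x,K):=I_C\big(\kappa_C(x)-G(P_z(K)-B(x)-\tilde\beta\chi_z)\big),\qquad
f^2_z(x,K):=I_R\big(P_z(K)w(x)-\kappa_R(x)\big).
\]

\begin{proposition}
If $\beta\le\tilde\beta c_b$, this market satisfies Assumption \ref{A}.
\end{proposition}

\begin{proof}
The price is continuous by the maximum theorem, and item (1) follows. Set
\[
F_z(K):=\min_{0\le\pi\le p_{max}}\Phi_z(K,\pi)+I_C\int_0^{K^1}\kappa_C(x)dx-I_R\int_0^{K^2}\kappa_R(x)dx .
\]
Each $\Phi_z(\cdot,\pi)$ is concave, so $F_z$ is strictly concave. The envelope theorem gives $\partial_iF_z(K)=f^i_z(K^i,K)$. Exit lowers the excess supply and so raises the price. Thus $\partial_2F_z$ is nondecreasing in $K^1$, which proves item (2).

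For item (3), it suffices to show that $P_0\le P_1\le P_0+\tilde\beta\Delta$, where $\Delta:=\chi_1-\chi_0$. The first inequality holds because $\partial_\pi\Phi_1\le\partial_\pi\Phi_0$. The second is clear if $P_0=p_{max}$. Otherwise $\partial_\pi\Phi_0(K,P_0)\ge0$, and it follows from
\[
\partial_\pi\Phi_1(K,P_0+\tilde\beta\Delta)\ge\partial_\pi\Phi_0(K,P_0)+(\tilde\beta c_b-\beta)\Delta\ge0 .\qedhere
\]
\end{proof}

The parameters of \cite{DLT} satisfy this inequality: there $\beta=0.015$ and $\tilde\beta c_b\approx0.035$.

\paragraph{The regulator.}
The rest of this section applies to any game satisfying Assumption \ref{A}. A regulator observes $S$, is the only source of information before the review, and commits in advance to an information structure. It therefore chooses among the outcomes with prior $\Pi_0$.

In regime $z$, it values the fleet through a continuous nondecreasing function $\psi_z$, for instance the renewable capacity. It discounts at the rate $r_0>0$, and we set $r:=r_0+\nu$. By Proposition \ref{equilibrium},
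\begin{equation}\label{objective}
\E\int_0^\infty e^{-r_0t}\psi_{Z_t}(K_t)dt=\E\int_0^\infty e^{-rt}\phi(S,L_t)dt,
\end{equation}
where
\[
\phi(s,l):=\psi_*(\kk(l))+\frac{\nu}{r_0}\big(s\,\psi_1(\kk_1(l))+(1-s)\,\psi_0(\kk_0(l))\big).
\]
In what follows, $\phi$ may be any continuous function on $[0,1]^2$ that is nondecreasing in $l$.

\subsection{Optimality of full disclosure}

\begin{theorem}\label{transparency}
Let $\gamma:=\min(1,r/\rho)$. Immediate full disclosure maximizes \eqref{objective} if and only if
\begin{equation}\label{pair}
\frac{\phi(s_0,l)-\phi(s_0,s_0)}{l-s_0}\le\gamma\,\frac{\phi(s_1,s_1)-\phi(s_1,l)}{s_1-l}
\end{equation}
for all $s_0<l<s_1$ with $s_0$ and $s_1$ in the support of $\Pi_0$.
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Suppose first that $r\le\rho$. By Lemma \ref{approx}, we may assume that $L$ is simple. The gain over full disclosure is then
\[
\frac1r\sum_ve^{-rt(v)}\,\E\Big[(1-e^{-r\Delta_v})\big(\phi(S,k(v))-\phi(S,S)\big)\one_{A_v}\Big].
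\]
Fix a node $v$ and write $k=k(v)$. By \eqref{node},
\[
c:=\E\big[(1-e^{-\rho\Delta_v})(S-k)^+\one_{A_v}\big]=\E\big[(1-e^{-\rho\Delta_v})(k-S)^+\one_{A_v}\big].
\]
If $c=0$, then $S=k$ on $A_v$ and the node contributes nothing. Otherwise, let $\eta\ge0$ be the infimum of $(\phi(s_1,s_1)-\phi(s_1,k))/(s_1-k)$ over the points $s_1>k$ of the support. By \eqref{pair},
\[
\phi(S,k)-\phi(S,S)\le\gamma\eta\,(k-S)^+-\eta\,(S-k)^+ .
\]
For every $\Delta\in(0,\infty]$ we have $\gamma(1-e^{-\rho\Delta})\le1-e^{-r\Delta}\le1-e^{-\rho\Delta}$. The expectation at the node is thus at most $\gamma\eta c-\gamma\eta c=0$.

If $r>\rho$, the monotonicity of $\phi(S,L_t)$ in $t$ gives $\E\int_0^\infty re^{-rt}\phi(S,L_t)dt\le\E[\phi(S,L_\zeta)]$. This is at most $\E[\phi(S,S)]$ by the case $r=\rho$.

\medskip\noindent
\textit{Necessity.} Suppose that \eqref{pair} fails at $(s_0,l,s_1)$. Let $\mu_i$ be the prior conditioned on a small neighbourhood of $s_i$, and set
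\[
d_i:=\int|s-l|\,\mu_i(ds),\qquad g_i:=\int|\phi(s,l)-\phi(s,s)|\,\mu_i(ds).
\]
By continuity, $g_0/d_0>\gamma g_1/d_1$. For $\Delta>0$ and small $\varepsilon>0$, pool the part
\[
\varepsilon(1-e^{-\rho\Delta})\,\mu_0/d_0+\varepsilon\,\mu_1/d_1
\]
of the prior. On this part, let $L=l$ before time $\Delta$ and $L=l\vee S$ afterwards. On the rest, let $L\equiv S$. The pair is calibrated, so it is an outcome. Its gain over full disclosure is
\[
\frac\varepsilon r\Big((1-e^{-\rho\Delta})\frac{g_0}{d_0}-(1-e^{-r\Delta})\frac{g_1}{d_1}\Big).
\]
The ratio $(1-e^{-r\Delta})/(1-e^{-\rho\Delta})$ tends to $r/\rho$ as $\Delta\to0$, and to $1$ as $\Delta\to\infty$. The gain is therefore positive for a suitable $\Delta$.
\end{proof}

\begin{corollary}
Let $r_0<\rho_0$. Suppose that the support of $\Pi_0$ has a non-isolated point $s$, and that $\partial_l\phi$ exists and is continuous and positive near $(s,s)$. Then immediate full disclosure is not optimal.
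\end{corollary}

\begin{proof}
As $s_0$ and $s_1$ tend to $s$, condition \eqref{pair} would give $1\le\gamma$.
\end{proof}

\subsection{Optimal disclosure with a target date}

We return to the two scenarios of Section \ref{two}. The regulator now maximizes $\E[\phi(S,L_T)]$ for a date $T>0$. An example is the expected renewable capacity at $T$, given that the review has not yet taken place.

For $x\ge1$, $0\le l<1/x$ and $\mu>0$, define
\[
c(l,x):=\frac{l}{1-lx},\qquad h_\mu(x):=\max_{0\le l<1/x}\big\{\phi(0,l)-\mu\,c(l,x)\big\},
\]
and let $l_\mu(x)$ be a maximizer. Set $g(x):=\phi(1,1/x)+(x-1)\phi(0,1/x)$. Finally, let $W(0):=\phi(0,0)$ and, for $m\in(0,1]$,
\[
W(m):=m\sup_{1\le y\le1/m}\Big\{g(y)+\inf_{\mu>0}\Big(\mu\rho T+\int_y^{1/m}h_\mu(x)dx\Big)\Big\}.
\]

\begin{theorem}\label{target}
With two scenarios, the supremum of $\E[\phi(S,L_T)]$ over all information structures is the value at $p$ of the smallest concave majorant of $W$.
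\end{theorem}

The proof also describes the policy. After an initial signal, the belief in the high scenario rises deterministically until $T$, unless the low scenario is revealed. When the belief is $1/x$, the implied scenario is $l_\mu(x)$. The multiplier $\mu$ is the shadow price of the deadline.

\begin{proof}
\textit{Step 1: the upper bound.} Fix $\ell$ with $y_0(\ell)<\infty$. The integral of the objective against $\Lambda_\ell$ is
\[
\phi(1,\ell_T)+(y_T-1)\phi(0,\ell_T)+\int_0^T\phi(0,\ell_t)(-y'_t)dt .
\]
Since $\ell_T\le1/y_T$, the first two terms add up to at most $g(y_T)$. By \eqref{ode}, we have $c(\ell_t,y_t)(-y'_t)=\rho$ wherever $y'_t<0$. The last term is thus at most $\mu\rho T+\int_{y_T}^{y_0}h_\mu(x)dx$, for every $\mu>0$. The total is at most $y_0W(1/y_0)$.

By Theorem \ref{binary}, the value of any outcome is at most
\[
\int W(1/y_0)\,p\,y_0\,dQ+\Big(1-p\int y_0\,dQ\Big)W(0).
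\]
This is the integral of $W$ against a probability on $[0,1]$ with mean $p$, which proves the upper bound.

\medskip\noindent
\textit{Step 2: the choice of the multiplier.} Mixtures of outcomes are outcomes, so it remains to approach $W(m)$ with the prior $m>0$. We may assume that $\phi(0,\cdot)$ is strictly increasing. Indeed, adding $\varepsilon l$ to $\phi$ does not lower $W$, and changes the value of any outcome by at most $\varepsilon$. The term $y=1/m$ in the definition of $W$ is obtained by silence. Fix $1\le y<1/m$.

The derivative $\partial_lc=(1-lx)^{-2}$ is strictly increasing in $x$ for $l>0$. Hence every selection $l_\mu$ is nonincreasing, and the maximizer is unique outside a countable set of $x$. Comparing with $l=0$ gives $\mu\,c(l_\mu(x),x)\le\phi(0,1)-\phi(0,0)$. By the maximum theorem and dominated convergence, the function
\[
\Theta(\mu):=\int_y^{1/m}c(l_\mu(x),x)\,dx
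\]
is continuous and tends to $0$ at infinity. As $\mu\to0$ we have $l_\mu(x)\to1/x$, so $\Theta(\mu)\to\infty$ by Fatou's lemma. Choose $\mu$ with $\Theta(\mu)=\rho T$.

\medskip\noindent
\textit{Step 3: the roadmap.} Let $\bar y$ be the supremum of the points $x\in[y,1/m]$ with $l_\mu(x)>0$. The map
\[
x\longmapsto\frac1\rho\int_x^{\bar y}c(l_\mu(u),u)\,du
\]
is a decreasing Lipschitz bijection from $[y,\bar y]$ to $[0,T]$. Its inverse $x_t$ is locally Lipschitz on $(0,T]$. Let $\ell\in\D$ be the right-continuous version of the path equal to $l_\mu(x_t)$ before $T$ and to $1/y$ from $T$ on. Then $x_t$ solves \eqref{ode} with $x_T=y=y_T(\ell)$. Hence $x_t=y_t(\ell)$ on $[0,T]$, and $y_0(\ell)=\bar y\le1/m$.

The outcome \eqref{param} with prior $m$ and $Q=\delta_\ell$ has the value
\[
m\Big(g(y)+\int_y^{1/m}\phi(0,l_\mu(x))dx\Big)=m\Big(g(y)+\mu\rho T+\int_y^{1/m}h_\mu(x)dx\Big).
\]
Taking the supremum over $y$ gives at least $W(m)$.
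\end{proof}

\begin{corollary}\label{range}
Let $S\in\{0,1\}$ have mean $p\in(0,1)$. For every information structure and every $T>0$,
\[
\frac{p(1-e^{-\rho T})}{1-pe^{-\rho T}}\le\E[L_T]\le p\Big(1+\frac{\rho T\log(1/p)}{\rho T+\log(1/p)}\Big).
\]
Both bounds are sharp. The upper one is attained when the producers learn of the low scenario at the constant hazard rate $\log(1/p)/T$ on $[0,T]$.
\end{corollary}

\begin{proof}
With $\hat p:=\hat\E[S]$, inequality \eqref{expectile} reads $\hat\E[L_T]\ge\hat p(1-\delta)/(1-\hat p\delta)$. The right side is convex in $\hat p$, which gives the lower bound. Its sharpness follows from \eqref{wait}.

For the upper bound, take $\phi(s,l)=l$. Then $l_\mu(x)=(1-\sqrt\mu)^+/x$ and $h_\mu(x)=((1-\sqrt\mu)^+)^2/x$, and $g\equiv1$. This gives $W(m)=m\,\omega(\log(1/m))$, with $\omega(u):=1+\rho Tu/(\rho T+u)$. Since $\omega$ is increasing and concave, $W''=(\omega''-\omega')/m<0$, so $W$ is its own concave majorant. In Step 3 with $y=1$, the belief is $1/x_t=p^{1-t/T}$, which corresponds to the stated hazard rate.
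\end{proof}

\section{Illustration}\label{illustration}

\paragraph{A linear market.}
Take one population and $f_z(x,K)=\chi_z-(x+K)/2$, with $\chi_*=\chi_1=1$ and $\chi_0=0$. The review either confirms the current policy or repeals it. Then $F_z(K)=\chi_zK-K^2/2$, and
\[
\kk(l)=\kk_0(l)=\frac{\rho_0}{\rho-\nu l},\qquad\kk_1(l)=1 .
\]
If the regulator values capacity, so that $\psi_z(K)=K$, we find $r_0\phi(s,l)=(r-\nu s)\kk(l)+\nu s$. Condition \eqref{pair} becomes
\[
\frac{r-\nu s_0}{\rho-\nu s_0}\le\gamma\,\frac{r-\nu s_1}{\rho-\nu s_1}.
\]
The ratio $(r-\nu s)/(\rho-\nu s)$ is strictly decreasing in $s$ if $r<\rho$, and nondecreasing otherwise. For every nondegenerate prior, immediate full disclosure is thus optimal if and only if $r_0\ge\rho_0$. A more patient regulator accepts a temporary delay in the high scenarios in exchange for permanent capacity in the low ones. This conclusion concerns capacity only: the expected potential $\Gamma$ is always largest under full disclosure.

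\paragraph{The size of the effect.}
We borrow from \cite{DLT} the discount rate $\rho_0=0.086$ and two equally likely scenarios, $S=0.1$ and $S=0.9$. We take $\nu=0.4$, so that the review comes after $2.5$ years on average. Under silence and under full disclosure, $\E[L_T]=0.5$ at all dates. After rescaling, Corollary \ref{range} gives the following range over all information structures.
\begin{center}
\begin{tabular}{lccc}
\hline
Date $T$ in years & $1$ & $2.5$ & $5$\\
\hline
Infimum of $\E[L_T]$ & $0.322$ & $0.430$ & $0.482$\\
Supremum of $\E[L_T]$ & $0.614$ & $0.677$ & $0.716$\\
\hline
\end{tabular}
\end{center}
At one year, the largest possible delay exceeds the largest possible advance. At five years, the possible advance is more than ten times the possible delay.

\appendix
\section{A technical result}

\begin{lemma}\label{bellman}
Let $a$ and $b$ be defined by \eqref{defa}. For $u\ge0$ and $w\in(0,1]$,
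\begin{equation}\label{hjb}
a'(u)\ge(1-w)\Big(w-\frac{a(u)}{w}\Big),
\end{equation}
with equality at $w=b(u)$. Moreover, for $\Delta>0$, $p\in(0,1]$ and $w:=(1-e^{-\Delta})/(1-pe^{-\Delta})$,
\[
p(1-p)w^2+p\,a(u)\le a(u+\Delta).
\]
\end{lemma}

\begin{proof}
We have $a'=2b(3b-1)b'=2b(1-b)^2$. The right side of \eqref{hjb} is concave in $w$. Its derivative $1-2w+a/w^2$ vanishes at $w=b$, where the right side equals $2b(1-b)^2$. This proves \eqref{hjb}.

For the second claim, put $w_x:=1-(1-pw)e^{-x}$ for $x\in[0,\Delta]$. Then $w_0=pw$, $w_\Delta=w$ and $w'_x=1-w_x$. By \eqref{hjb}, the function $w_x+a(u+\Delta-x)/w_x$ is nonincreasing. Hence
\[
w+\frac{a(u)}{w}\le pw+\frac{a(u+\Delta)}{pw},
\]
and it remains to multiply by $pw$.
\end{proof}

\end{document}
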